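# DISCRETE-TIME APPROXIMATIONS OF ARBITRARY ORDER FOR SMOOTH COERCIVE STOCHASTIC CONTROL PROBLEMS AND GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every integer $p\ge1$ we give a rule that turns a controlled diffusion into a discrete-time stochastic optimal control problem with step $h$. The number of controls per step and the law of the noise, which may have finite support, depend only on $p$ and the dimension of the Brownian motion. The diffusion coefficient may be controlled and degenerate, and the compact control domain need not be convex. Suppose that the data, the value function and the optimal feedback are smooth and bounded together with their derivatives, and that the generalized Hamiltonian grows quadratically away from its minimizer. Then the discrete value has error $O(h^p)$. When the noise is built from the Brownian motion, the discrete optimal state, control and adjoint processes have mean square error $O(h^p)$. For bounded Lipschitz data the values still converge. Under analogous smoothness and growth assumptions, order $p$ holds for approximate open-loop equilibria of nonzero-sum games and for feedback values of zero-sum games. We thus obtain monotone schemes of every order in time for such Bellman and Isaacs equations.

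*2020 Mathematics Subject Classification.* Primary: 93E20, 49M25; Secondary: 65C30, 91A15.

*Key words and phrases.* Discrete-time system, maximum principle, Runge–Kutta method, monotone scheme, stochastic game.

## 1. Introduction

The maximum principle (MP) and dynamic programming are the two main tools of stochastic optimal control; see Peng [18] and the book [24]. A discrete-time stochastic MP was given by Lin and Zhang [16]. Wu and Zhang [22] established it for systems
$$X_{k+1}=b(k,X_k,u_k)+\sigma(k,X_k,u_k)W_k \tag{1}$$
with general vector noises, and extended it to games. One motivation of [22] is that continuous-time problems must be discretized before they can be computed. It is then natural to ask how accurately a system (1), together with its MP, can reproduce a controlled diffusion.

The deterministic case is well understood. Under smoothness and coercivity, Runge–Kutta discretizations with one control per stage converge at high order, and the discrete adjoint equation is again a Runge–Kutta scheme. See Hager [10], and also [9] and [20].

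For diffusions, the usual discrete-time models are Markov chain and semi-Lagrangian approximations ([15], [5], [7], [19]). They are monotone, so the convergence theory of [1] applies. Their known error bounds are of order at most one in time, even for smooth solutions; see [19], and [11] for nonsmooth ones. Higher accuracy has been sought through filtered schemes [3] and multistep schemes [13], which give up monotonicity. Runge–Kutta methods for decoupled backward equations, and their order barriers, are studied in [6]. Weak second-order conditions for stochastic optimality systems are derived in [23]. We know of no earlier discrete-time control problem that has been proved to approximate general controlled diffusions beyond order one.

Two difficulties arise. First, the continuous-time controller reacts to the noise inside a step. Freezing the control loses a term of order $h$, however accurately the state equation is integrated. Second, weak schemes of high order ([12], [17]) can be applied once a smooth feedback is fixed, but an optimizer ranges over all discrete controls and can exploit the truncation error.

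The purpose of this paper is to overcome both difficulties at every order. We take a positive quadrature rule of degree $2p-1$ on the product of a time interval and Wiener space. At the beginning of a step the controller chooses one control for each node. The resulting system has exactly the form (1), with iterated Itô integrals among the components of $W_k$.

The main tool is a discrete Itô formula that holds for all controls, with a remainder that coercivity can absorb. Under the smoothness and quadratic growth assumptions (H1) and (H2) below, it gives order $p$ for the value (Theorem 2.4). It also gives mean square error $O(h^p)$ for the state, control and adjoint processes of the discrete MP (Theorem 2.7).

Section 2 treats the control problem, and Section 3 treats two kinds of games. Section 4 contains three examples, including a class in which (H2) holds on every horizon. Section 5 compares the method with others and shows that discretizing only the driving path and the information cannot give order above two.

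## 2. Approximation of arbitrary order for the stochastic optimal control problem

### 2.1. Preliminaries and formulation of the problem

Vectors and matrices carry the Euclidean norm and inner product. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives.

Let $B$ be a $d$-dimensional Brownian motion, and let $U\subset\mathbb R^m$ be nonempty and compact. Problem (OCP) is to minimize
$$J(u)=\mathbb E\Big\{\int_0^Tl(t,x(t),u(t))\,dt+g(x(T))\Big\}$$
over progressively measurable $U$-valued controls, subject to
$$dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dB(t),\qquad x(0)=x_0\in\mathbb R^n.$$
Denote its value function by $V(t,x)$. Let $f=(b,\sigma)$ be the $n\times(d+1)$ matrix with columns $f^0=b,f^1,\dots,f^d$, and put
$$\mathcal L^v\varphi=\varphi_t+\langle b(t,x,v),\varphi_x\rangle+\tfrac12\operatorname{tr}\big[\sigma\sigma^\top(t,x,v)\varphi_{xx}\big].$$
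We use the following assumptions.

**(H1)** $b,\sigma,l\in C_b^\infty([0,T]\times\mathbb R^n\times\mathbb R^m)$ and $g\in C_b^\infty(\mathbb R^n)$.

**(H2)** $V\in C_b^\infty$. There are a $U$-valued $\alpha\in C_b^\infty([0,T]\times\mathbb R^n)$ and $\kappa>0$ such that $G(t,x,v):=\mathcal L^vV(t,x)+l(t,x,v)$ satisfies
$$G(t,x,\alpha(t,x))=0,\qquad G(t,x,v)\ge\kappa|v-\alpha(t,x)|^2\quad(v\in U).$$

Then $\alpha$ is an optimal feedback. Let $(x^*,u^*)$ be the corresponding optimal pair, and define
$$H(t,x,v,\pi)=\langle f(t,x,v),\pi\rangle+l(t,x,v),\qquad \pi^V(t,x,v)=\big(V_x,\;V_{xx}\sigma(t,x,v)\big).$$
It is classical [24] that $(P(t),Q(t))=\pi^V(t,x^*(t),u^*(t))$ solves the adjoint equation $dP=-H_x\,dt+Q\,dB$, $P(T)=g_x(x^*(T))$.

Fix $p\ge1$, and set $h=T/N$, $\varepsilon=\sqrt h$ and $t_k=kh$. **All statements concern sufficiently small $h$.** Constants $C$ and symbols $O(\cdot)$ are uniform in $h$, $t\in[0,T-h]$, the state and the control.

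We shall use the Richter–Tchakaloff theorem [2]: given a probability measure and a finite-dimensional space of integrable functions containing the constants, there is a finitely supported probability measure with the same integrals on that space. Its number of atoms is at most the dimension of the space.

### 2.2. The discrete-time system

Consider a Brownian motion on $[0,1]$, again written $B$, with time variable $\tau$. Put
$$J_0Z=\int_0^\cdot Z\,d\tau,\qquad J_iZ=\int_0^\cdot Z\,dB^i\quad(1\le i\le d).$$
An iterated integral $J_{i_1}\cdots J_{i_k}1$ has *weight* $k+\#\{j:i_j=0\}$. Let $\mathcal P_q$ be the span of those of weight at most $q$, including the constant $1$, and let $\mathcal P=\bigcup_q\mathcal P_q$. Itô's product formula and the definition give
$$\mathcal P_q\mathcal P_{q'}\subset\mathcal P_{q+q'},\qquad J_0\mathcal P_q\subset\mathcal P_{q+2},\qquad J_i\mathcal P_q\subset\mathcal P_{q+1}\quad(i\ge1).\tag{2}$$

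A *node* is a real linear multiplicative functional on $\mathcal P$ that sends $1$ to $1$ and $\tau$ into $[0,1]$. We regard the elements of $\mathcal P$ as functions on the set of nodes. Since $\mathcal P$ has a countable basis, evaluation at almost every $(\tau,\omega)$ is a node. Hence $d\tau\otimes d\mathbb P$ induces a probability measure $\mu$ on the nodes, with $\mu(Z)=\mathbb E\int_0^1Z\,d\tau$.

By the Richter–Tchakaloff theorem there are nodes $z_1,\dots,z_s$ and weights $w_j>0$ such that $\nu=\sum_jw_j\delta_{z_j}$ satisfies
$$\nu(Z)=\mu(Z),\qquad Z\in\mathcal P_{2p-1}.\tag{3}$$
One can take $s\le\dim\mathcal P_{2p-1}$. Fix any such rule and put $c_j=\tau(z_j)$. A *nodal function* is a function $A=(A_j)$ on $\{z_1,\dots,z_s\}$, with norm $\|A\|^2=\nu(|A|^2)$.

Let $e_1=1,e_2,\dots,e_r$ be a $\mu$-orthonormal basis of $\mathcal P_{p-1}$. By (2) and (3) it is also $\nu$-orthonormal. Complete it to an orthonormal basis $e_1,\dots,e_s$ of the nodal functions. Define, entry by entry,
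$$\Pi A=\sum_{a\le r}\nu(Ae_a)e_a\in\mathcal P_{p-1},\qquad A^\perp=A-\Pi A.$$
For $Z=(Z^0,\dots,Z^d)\in\mathcal P_{p-1}^{n\times(d+1)}$ put
$$KZ=\varepsilon^2J_0Z^0+\varepsilon\sum_{i=1}^dJ_iZ^i.$$
For a nodal matrix function $F$, let $MF$ be the restriction of $K\Pi F$ to $z_1,\dots,z_s$. The linear map $M$ has norm $O(\varepsilon)$.

Given a function $\psi(t,x,v)$, write $\psi[Y,u]$ for the nodal function $j\mapsto\psi(t+hc_j,Y_j,u_j)$. If $\psi$ does not depend on $v$, write $\psi[Y]$. For $(t,x)$ and $u\in U^s$, the *stage equations* are
$$Y=x+MF,\qquad F=f[Y,u].\tag{4}$$
Write $F=(F^0,F^\sigma)$ and $L(t,x,u)=\nu(l[Y,u])$.

Next we define the noise. For $a\le r$ put
$$\eta_a=\int_0^1e_a\,d\tau,\qquad \xi_a=\int_0^1e_a\,dB\in\mathbb R^d.$$
For $r<a\le s$, let the $\xi_a$ be standard Gaussian vectors, independent of each other and of $B$. Then $\eta_1=1$, the vector $W=(\eta_2,\dots,\eta_r,\xi_1,\dots,\xi_s)$ is centered, and $(\xi_1,\dots,\xi_s)$ has identity covariance. Define
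$$\Psi(t,x,u,W)=x+h\sum_{a\le r}\nu(F^0e_a)\eta_a+\varepsilon\sum_{a\le s}\nu(F^\sigma e_a)\xi_a.\tag{5}$$
Thus $\Psi=x+h\nu(F^0)+SW$ for a matrix $S=S(t,x,u)=O(\varepsilon)$. Equivalently,
$$\Psi=x+(K\Pi F)|_{\tau=1}+\varepsilon\zeta,\qquad\zeta=\sum_{a>r}\nu(F^\sigma e_a)\xi_a.\tag{6}$$

We allow two kinds of i.i.d. sequences $\{W_k\}$.

* *Brownian noise.* $W_k$ is built as above from $B_k(\tau)=\varepsilon^{-1}(B(t_k+h\tau)-B(t_k))$ and fresh Gaussian vectors.
* *Finite noise.* $W_k$ has a fixed finitely supported law whose moments up to order $2p+1$ are those of $W$. Such a law exists by the Richter–Tchakaloff theorem.

Let $\mathcal F_k=\sigma\{W_0,\dots,W_{k-1}\}$. Problem (OCP$_h$) is to minimize
$$J^h(u)=\mathbb E\Big\{h\sum_{k=0}^{N-1}L(t_k,X_k,u_k)+g(X_N)\Big\},\qquad X_{k+1}=\Psi(t_k,X_k,u_k,W_k),\quad X_0=x_0,$$
over $\mathcal F_k$-measurable $u_k\in U^s$. This is a system of the form (1). Its value function satisfies $V^h(T,\cdot)=g$ and
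$$V^h(t_k,x)=\min_{u\in U^s}\big\{hL(t_k,x,u)+\mathbb E\,V^h(t_{k+1},\Psi(t_k,x,u,W_k))\big\}.\tag{7}$$

**Remark 1.** The vector $u_k$ is a contingent plan: its $j$th entry is the action to be taken in the situation described by $z_j$. The term $\zeta$ restores the covariance lost by the projection, in the manner of a martingale measure [8]. The map $\Pi$ is a version of Sloan's hyperinterpolation [21]. Expansions in iterated integrals were used for backward equations in [4].

Let $\alpha\in C_b^\infty$ be any $U$-valued feedback, and write $\psi^\alpha(t,x)=\psi(t,x,\alpha(t,x))$. Define
$$Y^*=x+MF^*,\qquad F^*=f^\alpha[Y^*],\qquad\alpha^h(t,x)=\alpha[Y^*],\qquad\delta=\|u-\alpha^h(t,x)\|.\tag{8}$$

**Lemma 2.1.** *Assume (H1). The stage equations in (4) and (8) have unique solutions, and these coincide when $u=\alpha^h(t,x)$. The functions $F$, $L$ and $\varepsilon^{-1}S$ are bounded together with their first two derivatives in $(x,u)$. Moreover,*
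$$\|F-F^*\|\le C\delta,\qquad\|Y-Y^*\|\le C\varepsilon\delta.\tag{9}$$

*Proof.* Both systems are fixed point equations for maps with Lipschitz constant $C\varepsilon$. The contraction principle and the implicit function theorem give the first assertions. Subtracting the systems gives $\|F-F^*\|\le C\delta+C\varepsilon\|F-F^*\|$, which yields (9). ∎

### 2.3. A discrete Itô formula

Let $\rho\ge1$ be the sum of the absolute values of the iterated integrals of weight at most $2p$. Every power of $\rho$ is integrable for $\mu$ and $\nu$.

A function $A$ on the set of nodes, depending on $(h,t,x)$ and possibly other parameters, is called *graded* if
$$A=\sum_{q=0}^{2p-1}\varepsilon^qA_q+O(\varepsilon^{2p}\rho^C),$$
where each $A_q$ stays in a bounded subset of $\mathcal P_q$. The $A_q$ may depend on all the parameters, including $h$. A *graded polynomial* is a sum $\sum_{q=0}^{p-1}\varepsilon^qA_q$ of this kind, without remainder. Both notions apply to vectors and matrices entry by entry.

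**Lemma 2.2.** *Assume (H1).*

*(i) Sums and products of graded functions are graded.*

*(ii) If $A$ is graded, then $(\mu-\nu)(A)=O(\varepsilon^{2p})$ and $\Pi A$ is a graded polynomial. Also $A-\Pi A=O(\varepsilon^p)$ in both $L^2(\mu)$ and $L^2(\nu)$.*

*(iii) If $Z$ is a graded polynomial and $\psi\in C_b^\infty$, then $KZ$ and $\psi(t+h\tau,x+KZ)$ are graded.*

*(iv) $Z^*:=\Pi F^*$ is a graded polynomial.*

*Proof.* Part (i) follows from (2), and the first claim of (ii) follows from (3). Write $A=A'+\varepsilon^pA''$, where $A'=\sum_{q<p}\varepsilon^qA_q$ and $|A''|\le C\rho^C$. Then $\Pi A'=A'$, and $\Pi A''$ is bounded in $\mathcal P_{p-1}$. This proves the rest of (ii).

For (iii), (2) shows that $(h\tau,KZ)$ is graded and is $O(\varepsilon\rho)$. Apply Taylor's formula of order $2p-1$ at $(t,x)$, and use (i).

For (iv), $Z^*$ is the fixed point of the map $Z\mapsto\Pi f^\alpha(t+h\tau,x+KZ)$, whose Lipschitz constant is $C\varepsilon$. By (ii) and (iii), the $p$th iterate starting from $0$ is a graded polynomial. It differs from $Z^*$ by $O(\varepsilon^p)$ in $\mathcal P_{p-1}$, and this difference can be included in the term of index $p-1$. ∎

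The next result is the key estimate. It holds for every control, and $\alpha$ need not be optimal.

**Theorem 2.3.** *Assume (H1). Let $\varphi\in C_b^\infty$, and let $\alpha\in C_b^\infty$ be $U$-valued. For either kind of noise and all $u\in U^s$,*
$$\Big|\frac{\mathbb E\varphi(t+h,\Psi)-\varphi(t,x)}h-\sum_{j=1}^sw_j\,\mathcal L^{u_j}\varphi(t+hc_j,Y_j)\Big|\le C\big(\varepsilon\delta^2+\varepsilon^p\delta+\varepsilon^{2p}\big).\tag{10}$$

*Proof.* The increment $\Psi-x$ is affine in $W$ with coefficients $O(\varepsilon)$. By Taylor's formula of order $2p+1$, the two kinds of noise give values of $\mathbb E\varphi(t+h,\Psi)$ that differ by $O(h\varepsilon^{2p})$. So we may use Brownian noise.

By Lemma 2.2, $F^*$ is the restriction of a graded function. Together with (9), this gives
$$D:=\Pi F-Z^*=O(\delta)\ \text{ in }\mathcal P_{p-1},\qquad\|F^\perp\|\le C(\delta+\varepsilon^p).\tag{11}$$

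*Step 1. The projected dynamics.* For $Z$ in a bounded subset of $\mathcal P_{p-1}^{n\times(d+1)}$, put
$$\mathcal A(Z)=\varphi_t+\langle\varphi_x,Z^0\rangle+\tfrac12\sum_{i=1}^d\langle\varphi_{xx}Z^i,Z^i\rangle,$$
where the derivatives are evaluated at $(t+h\tau,x+KZ)$. The ordinary Itô formula gives
$$\mathbb E\varphi\big(t+h,x+(KZ)|_{\tau=1}\big)-\varphi(t,x)=h\,\mu(\mathcal A(Z)).\tag{12}$$
We expand $\Lambda(Z)=(\mu-\nu)(\mathcal A(Z))$ at $Z^*$. Differentiation under the integrals is allowed, since the derivatives are bounded by powers of $\rho$.

The function $\mathcal A(Z^*)$ is graded, so $\Lambda(Z^*)=O(\varepsilon^{2p})$.

Let $E$ be a unit vector of $\mathcal P_{p-1}^{n\times(d+1)}$. Then $\varepsilon^{p-1}E$ is a graded polynomial. The derivative $\mathcal A'(Z^*)[\varepsilon^{p-1}E]$ is a sum of products of derivatives of $\varphi$ with entries of $Z^*$, $\varepsilon^{p-1}E$ and $K(\varepsilon^{p-1}E)$. It is therefore graded, and so $\Lambda'(Z^*)[E]=O(\varepsilon^{p+1})$.

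Finally, $KZ$ and $KE$ are $O(\varepsilon\rho)$ for every bounded $Z$. Hence
$$\mathcal A''(Z)[E,E]=\sum_{i=1}^d\langle\varphi_{xx}(t,x)E^i,E^i\rangle+O(\varepsilon\rho^C).$$
The sum belongs to $\mathcal P_{2p-2}$, so (3) gives $\Lambda''(Z)[E,E]=O(\varepsilon)$. Taylor's formula and (11) now yield
$$|\Lambda(\Pi F)|\le C(\varepsilon^{2p}+\varepsilon^{p+1}\delta+\varepsilon\delta^2).\tag{13}$$

*Step 2. The additional noise.* The vector $\zeta$ in (6) is centered and independent of $B$. By Parseval's identity its covariance is
$$\Gamma=\sum_{i=1}^d\nu\big(F^{i\perp}(F^{i\perp})^\top\big).$$
Since $F$ is bounded, $\mathbb E|\zeta|^3\le C\|F^\perp\|^2$. Expanding in $\varepsilon\zeta$ and using (12), we obtain
$$\frac{\mathbb E\varphi(t+h,\Psi)-\varphi(t,x)}h=\mu(\mathcal A(\Pi F))+\tfrac12\operatorname{tr}[\varphi_{xx}(t,x)\Gamma]+O(\varepsilon\|F^\perp\|^2).\tag{14}$$

*Step 3. Removing the projection.* On the nodes $z_j$ we have $x+K\Pi F=Y$ and $F=\Pi F+F^\perp$. So the sum in (10) equals
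$$\nu(\mathcal A(\Pi F))+\nu\langle\varphi_x[Y],F^{0\perp}\rangle+\sum_{i=1}^d\nu\langle\varphi_{xx}[Y]\Pi F^i,F^{i\perp}\rangle+\tfrac12\sum_{i=1}^d\nu\langle\varphi_{xx}[Y]F^{i\perp},F^{i\perp}\rangle.\tag{15}$$
The last term is $\frac12\operatorname{tr}[\varphi_{xx}(t,x)\Gamma]+O(\varepsilon\|F^\perp\|^2)$. For the two middle terms, (9) and (11) give
$$\varphi_x[Y]=\varphi_x[Y^*]+O(\varepsilon\delta),$$
$$\varphi_{xx}[Y]\Pi F^i=\varphi_{xx}[Y^*]Z^{*i}+\varphi_{xx}(t,x)D^i+O(\varepsilon\delta).$$
The starred terms are restrictions of graded functions, and $\varphi_{xx}(t,x)D^i$ has entries in $\mathcal P_{p-1}$. Thus both left sides lie within $C(\varepsilon^p+\varepsilon\delta)$ of $\mathcal P_{p-1}^n$ in $L^2(\nu)$. Since $F^\perp$ is orthogonal to $\mathcal P_{p-1}$, the middle terms of (15) are $O((\varepsilon^p+\varepsilon\delta)\|F^\perp\|)$.

Subtracting (15) from (14), and using (11) and (13), proves (10). ∎

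### 2.4. Convergence of the value

**Theorem 2.4.** *Assume (H1) and (H2). For either kind of noise,*
$$\max_{0\le k\le N}\ \sup_{x\in\mathbb R^n}|V^h(t_k,x)-V(t_k,x)|\le Ch^p.$$
*The cost of the feedback $u_k=\alpha^h(t_k,X_k)$ is within $Ch^p$ of $V(0,x_0)$. With $\delta_k=\|u_k-\alpha^h(t_k,X_k)\|$, every admissible control satisfies*
$$\frac\kappa2\,h\sum_k\mathbb E\delta_k^2\le J^h(u)-V(0,x_0)+Ch^p.\tag{16}$$

*Proof.* Define the residual
$$R(t,x,u)=h^{-1}\{\mathbb EV(t+h,\Psi)-V(t,x)\}+L(t,x,u).$$
By Theorem 2.3,
$$R=\nu(G[Y,u])+O(\varepsilon\delta^2+\varepsilon^p\delta+\varepsilon^{2p}).\tag{17}$$
By (H2) and (9),
$$\nu(G[Y,u])\ge\kappa\|u-\alpha[Y]\|^2\ge\kappa(1-C\varepsilon)^2\delta^2,$$
and $G[Y,u]=0$ when $\delta=0$. Young's inequality gives
$$R(t,x,u)\ge\frac\kappa2\delta^2-Ch^p,\qquad|R(t,x,\alpha^h(t,x))|\le Ch^p.\tag{18}$$
Telescoping $V(t_k,X_k)$ shows that every admissible control satisfies
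$$J^h(u)-V(0,x_0)=h\sum_k\mathbb E\,R(t_k,X_k,u_k).\tag{19}$$
The same identity holds from any starting point $(t_k,x)$. All the assertions now follow from (18). ∎

Convergence itself does not require smoothness.

**Theorem 2.5.** *In place of (H1) and (H2), assume that $b,\sigma,l,g$ are bounded and continuous, and Lipschitz in $(t,x)$ uniformly in $v$. Then $V^h\to V$ locally uniformly, for either kind of noise.*

*Proof.* The system (4) is still uniquely solvable, with $Y=x+O(\varepsilon)$. The increment $\Psi-x$ has mean $h\nu(F^0)$ and third absolute moment $O(\varepsilon^3)$. By Parseval's identity its covariance is $h\nu(F^\sigma F^{\sigma\top})+O(\varepsilon^3)$. Hence, for $\varphi\in C_b^\infty$,
$$h^{-1}\{\mathbb E\varphi(t+h,\Psi)-\varphi(t,x)\}+L=\sum_jw_j\{\mathcal L^{u_j}\varphi(t,x)+l(t,x,u_j)\}+O(\varepsilon).$$
The weights are positive and sum to one. So the minimum over $U^s$ is $\min_{v\in U}\{\mathcal L^v\varphi+l\}+O(\varepsilon)$, and (7) is consistent with the Bellman equation.

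The scheme (7) is monotone and its solutions are uniformly bounded. The moment estimates above also give $|V^h(t_k,x)-g(x)|\le C(T-t_k)^{1/2}$. By [1], a monotone, stable and consistent scheme converges locally uniformly whenever the limit equation has a comparison principle. Comparison holds for bounded viscosity solutions of the Bellman equation under the present assumptions, and $V$ is its solution. ∎

### 2.5. The adjoint equation and the maximum principle

Assume (H1) and fix an admissible control. Let $Y_k$ denote its stage values at step $k$. The adjoint equation of [16] and [22] for Problem (OCP$_h$) can be written as
$$\lambda_N=g_x(X_N),\qquad\lambda_k=\mathbb E[\Psi_x^\top\lambda_{k+1}\mid\mathcal F_k]+hL_x,\tag{20}$$
with $P_k=\mathbb E[\lambda_{k+1}|\mathcal F_k]$ and $Q_k=\mathbb E[\lambda_{k+1}W_k^\top|\mathcal F_k]$.

From $P_k$ and the columns of $Q_k$, form the nodal function
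$$\pi_k^0=\Big(\sum_{a\le r}\mathbb E[\lambda_{k+1}\eta_{k,a}|\mathcal F_k]\,e_a,\ \ \varepsilon^{-1}\sum_{a\le s}\mathbb E[\lambda_{k+1}\xi_{k,a}^\top|\mathcal F_k]\,e_a\Big).$$
Let $M^\dagger$ be the adjoint of $M$ in $L^2(\nu)$. Define the *nodal adjoint* $\pi_k$ by
$$\pi_k=\pi_k^0+M^\dagger H_x[Y_k,u_k,\pi_k].\tag{21}$$
This affine equation is uniquely solvable because $\|M^\dagger\|\le C\varepsilon$. The next lemma shows that the discrete MP is the continuous one, imposed node by node.

**Lemma 2.6.** *Under (H1),*
$$\lambda_k=P_k+h\,\nu(H_x[Y_k,u_k,\pi_k]).$$
*If $U$ is convex and $u$ is optimal for Problem (OCP$_h$), then for all $k$, $j$ and $v\in U$,*
$$\langle H_v(t_k+hc_j,Y_{k,j},u_{k,j},\pi_{k,j}),\,v-u_{k,j}\rangle\ge0\quad\text{a.s.}$$

*Proof.* For later use, replace the second equation of (4) by $F=f[Y,u]+\theta$, where $\theta$ is a nodal function. Freeze $\lambda_{k+1}$ and consider the discrete Hamiltonian
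$$\mathcal H(x,u,\theta)=\mathbb E[\langle\lambda_{k+1},\Psi\rangle|\mathcal F_k]+hL.$$
At $(X_k,u_k,0)$ we have $dF=f_x\,dY+f_v\,du+d\theta$ and $dY=dx+M\,dF$. By (5),
$$d\mathcal H=\langle P_k,dx\rangle+h\nu\big(\langle\pi_k^0,dF\rangle+\langle l_x,dY\rangle+\langle l_v,du\rangle\big).$$
By (21), $\nu\langle\pi_k^0,dF\rangle=\nu\langle\pi_k,dF\rangle-\nu\langle H_x,dY-dx\rangle$. The terms in $dY$ cancel, leaving
$$d\mathcal H=\langle P_k+h\nu(H_x),dx\rangle+h\nu\big(\langle H_v,du\rangle+\langle\pi_k,d\theta\rangle\big).\tag{22}$$
Since $\lambda_k=\mathcal H_x$, the first assertion follows.

The noises have all moments and the controls are bounded, so [22, Theorem 2.6] applies. It states that $\langle\mathcal H_u,u'-u_k\rangle\ge0$ for $u'\in U^s$. Varying one node at a time gives the second assertion. ∎

With Brownian noise, any adapted sequence of nodal functions $A_k$ defines a continuous-time process
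$$\hat A(t_k+h\tau)=(\Pi A_k)(\tau,B_k),\qquad0\le\tau<1.$$

**Theorem 2.7.** *Assume (H1) and (H2), and use Brownian noise. Let $u$ be optimal for Problem (OCP$_h$), or more generally let $J^h(u)\le V^h(0,x_0)+h^p$. Then, with no convexity assumption on $U$,*
$$\max_k\mathbb E\big\{|X_k-x^*(t_k)|^2+|\lambda_k-P(t_k)|^2\big\}+\mathbb E\int_0^T\big\{|\hat u-u^*|^2+|\hat\pi-(P,Q)|^2\big\}dt\le Ch^p.$$

*Proof.* By Theorem 2.4 and (19),
$$h\sum_k\mathbb E\delta_k^2\le Ch^p,\qquad h\sum_k\mathbb E\,R(t_k,X_k,u_k)\le Ch^p.\tag{23}$$

*Step 1. The state and the control.* Let $\psi(t,x,v)$ belong to $C_b^\infty$. By (9) and Lemma 2.2,
$$\mu\big(|\Pi\psi[Y,u]-\psi^\alpha(t+h\tau,x+K\Pi F)|^2\big)\le C(\delta^2+h^p).$$
Indeed, replacing $(Y,u,F)$ by $(Y^*,\alpha^h,F^*)$ costs $O(\delta)$ in $L^2(\mu)$. What remains is the projection error of a graded function.

Put $\bar x(t_k+h\tau)=X_k+(K\Pi F_k)(\tau,B_k)$ for $\tau<1$, and $\bar x(T)=X_N$. Write $\hat\psi$ for the process defined by $\psi[Y_k,u_k]$. Since $B_k$ is independent of $\mathcal F_k$, (23) gives
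$$\mathbb E\int_0^T|\hat\psi(t)-\psi^\alpha(t,\bar x(t))|^2dt\le Ch^p.\tag{24}$$
By (6),
$$\bar x(t)=x_0+\int_0^t\hat b\,dt'+\int_0^t\hat\sigma\,dB+\varepsilon\sum_{k:\,t_{k+1}\le t}\zeta_k.$$
The $\zeta_k$ are orthogonal, and $h\sum_k\mathbb E|\zeta_k|^2\le Ch^p$ by (11) and (23). Using (24) with $\psi=f$ and Gronwall's inequality, we get
$$\sup_t\mathbb E|\bar x(t)-x^*(t)|^2\le Ch^p.$$
Hence (24) also holds with $x^*$ in place of $\bar x$. Taking $\psi(t,x,v)=v$ on $U$ gives the estimate for $\hat u$.

*Step 2. Derivatives of the residual.* Fix $t$ and $u$. Perturb (4) by $\theta$ as in Lemma 2.6, with $|\theta_j|\le1$, and write $R(x,\theta)$ for the residual. With $\Delta=\Psi-x$,
$$hR=V(t+h,x)-V(t,x)+h\langle V_x(t+h,x),\nu(F^0)\rangle+hL+\mathbb E\int_0^1(1-\gamma)\langle V_{xx}(t+h,x+\gamma\Delta)\Delta,\Delta\rangle\,d\gamma.$$
The vector $\Delta$ and its first two derivatives in $(x,\theta)$ are $O(\varepsilon(1+|W|))$. So the first two derivatives of $R$ are bounded uniformly in $h$.

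By (22), the gradient of $R$ in $\theta$ at $\theta=0$, taken in $L^2(\nu)$, is the nodal adjoint $\tilde\pi$ obtained when $\lambda_{k+1}$ is replaced by $V_x(t+h,\Psi)$.

Now apply Theorem 2.3 to the system with control $(v,\theta)$, coefficient $f+\theta$ and feedback $(\alpha,0)$. In this system $\delta^2$ becomes $\delta^2+\|\theta\|^2$, and $G$ becomes $G+\langle\pi^V,\theta\rangle+O(|\theta|^2)$. The argument leading to (18) gives, for every $x'$,
$$R(x',\theta)\ge\nu\langle\pi^V[Y',u],\theta\rangle-C\|\theta\|^2-Ch^p.$$
Here $Y'$ is the stage vector for $(x',u,\theta)$, and $\|Y'-Y\|\le C(|x'-x|+\|\theta\|)$. Comparison with the Taylor expansion of $R$ at $(x,0)$ yields
$$0\le R(x,0)+Ch^p+\langle R_x,x'-x\rangle+\nu\langle\tilde\pi-\pi^V[Y,u],\theta\rangle+C(|x'-x|^2+\|\theta\|^2).$$
Choose $x'-x=-cR_x$ and $\theta=-c(\tilde\pi-\pi^V[Y,u])$ with a small fixed $c>0$. This is allowed because $\tilde\pi$ and $\pi^V$ are bounded. We obtain
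$$|R_x|^2+\|\tilde\pi-\pi^V[Y,u]\|^2\le C(R+Ch^p).$$
Together with (23), this gives
$$h\sum_k\mathbb E\big\{|R_x(t_k,X_k,u_k)|^2+\|\tilde\pi_k-\pi^V[Y_k,u_k]\|^2\big\}\le Ch^p.\tag{25}$$

*Step 3. The adjoint processes.* Put
$$E_k=\lambda_k-V_x(t_k,X_k),\qquad m_k=\mathbb E[E_{k+1}|\mathcal F_k],\qquad n_k^2=\mathbb E[|E_{k+1}-m_k|^2|\mathcal F_k].$$
By (20) and the definition of $R$,
$$E_k=\mathbb E[\Psi_x^\top E_{k+1}|\mathcal F_k]+hR_x,\qquad E_N=0.$$
Since $W_k$ is centered, Lemma 2.1 gives $|E_k|\le(1+Ch)|m_k|+C\varepsilon n_k+h|R_x|$. By the Cauchy–Schwarz inequality,
$$|E_k|^2\le(1+Ch)\big(|m_k|^2+\tfrac12n_k^2+h|R_x|^2\big).$$
Now $|m_k|^2+n_k^2=\mathbb E[|E_{k+1}|^2|\mathcal F_k]$. The discrete Gronwall inequality and (25) therefore give
$$\max_k\mathbb E|E_k|^2+\sum_k\mathbb En_k^2\le Ch^p.$$
With Step 1, this proves the estimate for $\lambda_k$.

By (21), $\|\pi_k-\tilde\pi_k\|\le C(|m_k|+\varepsilon^{-1}n_k)$. Using (25) again, we get
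$$h\sum_k\mathbb E\|\pi_k-\pi^V[Y_k,u_k]\|^2\le Ch^p.$$
Finally, $\mu(|\Pi A|^2)\le\|A\|^2$ for every nodal function $A$. Step 1 with $\psi=\pi^V$ completes the proof. ∎

## 3. Approximation of arbitrary order for two kinds of stochastic games

In this section $U=U_1\times U_2$, with each $U_i$ compact, and player $i$ chooses the $i$th component of the control. In the discrete game this player chooses an element of $U_i^s$ at each step. Either kind of noise may be used. Let $\alpha=(\alpha_1,\alpha_2)\in C_b^\infty$ be $U$-valued, and define $\alpha^h=(\alpha_1^h,\alpha_2^h)$ by (8).

### 3.1. The nonzero-sum game

As in [22], the players use open-loop adapted controls. Player $i$ minimizes the cost $J_i$ with data $(l_i,g_i)$, whose discrete counterpart is $J_i^h$. Let $x^*$ be the state generated by $\alpha$, and put $u_i^*(t)=\alpha_i(t,x^*(t))$.

The best response of player 1 to $u_2^*$ is a control problem with state $(x,y)\in\mathbb R^{2n}$, started from $(x_0,x_0)$. The coefficient of $x$ is $f(t,x,v_1,\alpha_2(t,y))$, and that of $y$ is $f^\alpha(t,y)$. The costs are $l_1(t,x,v_1,\alpha_2(t,y))$ and $g_1(x)$. The problem of player 2 is defined symmetrically.

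**(H3)** Each best response problem satisfies (H2), with an optimal feedback $\beta_i(t,x,y)$ such that $\beta_i(t,x,x)=\alpha_i(t,x)$.

Under (H3), $u^*=(u_1^*,u_2^*)$ is an open-loop equilibrium.

**Theorem 3.1.** *Assume (H1) for both players, and (H3). Let $\bar X_k$ be the chain generated by $\alpha^h$, and let $\bar u_k=\alpha^h(t_k,\bar X_k)$. Then*
$$|J_i^h(\bar u)-J_i(u^*)|\le Ch^p,\qquad i=1,2.$$
*Neither player can gain more than $Ch^p$ by a unilateral open-loop deviation from $\bar u$.*

*Proof.* Discretize the best response problem of player 1. The linear operations in (4) and (5) act on each state coordinate separately. Hence the $y$-component is $\bar X_k$, with stage values $Y_k^*$, whatever control is used. The $x$-component is then the state of the discrete game under $(u_1,\bar u_2)$. So the discretized problem is exactly the discrete best response problem against $\bar u_2$.

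When $x=y$, the pair $(Y^*,Y^*)$ solves the stage equations for the feedback $\beta_1$. By uniqueness, $\beta_1^h(t,x,x)=\alpha_1^h(t,x)$. Thus $\beta_1^h$ keeps the state on the diagonal and generates $\bar u_1$.

By Theorem 2.4, both $J_1^h(\bar u)$ and $\inf_{u_1}J_1^h(u_1,\bar u_2)$ lie within $Ch^p$ of $J_1(u^*)$. The same argument applies to player 2. ∎

### 3.2. The zero-sum game

Now player 1 minimizes and player 2 maximizes a single cost, and we consider feedback play. Define the upper value $V^{h,+}$ by (7) with $\min_{u_1}\max_{u_2}$ in place of the minimum. Define the lower value $V^{h,-}$ with $\max_{u_2}\min_{u_1}$.

**(H4)** There are $V\in C_b^\infty$ with $V(T,\cdot)=g$, and $\kappa>0$, such that $G=\mathcal L^vV+l$ satisfies, for all $v_i\in U_i$,
$$G(t,x,v_1,\alpha_2(t,x))\ge\kappa|v_1-\alpha_1(t,x)|^2,\qquad G(t,x,\alpha_1(t,x),v_2)\le-\kappa|v_2-\alpha_2(t,x)|^2.$$

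Then $V$ solves both Isaacs equations and is the value of the continuous-time game.

**Theorem 3.2.** *Assume (H1) and (H4). Then $|V^{h,\pm}(t_k,x)-V(t_k,x)|\le Ch^p$ for all $k$ and $x$.*

*Proof.* The function $y\mapsto G(t,x,\alpha_1(t,y),\alpha_2(t,x))$ has a minimum at $y=x$, so its derivative vanishes there. The corresponding function for player 2 has a maximum at $y=x$. Differentiating $G(t,x,\alpha(t,x))=0$ therefore gives $G_x(t,x,\alpha(t,x))=0$. It follows that $|G_x(t,x,v)|\le C|v-\alpha(t,x)|$.

By (9), $G[Y,u]=G[Y^*,u]+O(\varepsilon\delta^2)$. Hence (17), which uses only Theorem 2.3, becomes
$$R=\nu(G[Y^*,u])+O(\varepsilon\delta^2+\varepsilon^p\delta+\varepsilon^{2p}).$$
The first term is at least $\kappa\delta^2$ when $u_2=\alpha_2^h$, and at most $-\kappa\delta^2$ when $u_1=\alpha_1^h$. Young's inequality gives
$$-Ch^p\le\max_{u_2}\min_{u_1}R\le\min_{u_1}\max_{u_2}R\le Ch^p.$$
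So $V$ satisfies each recursion up to $Ch^{p+1}$ per step. Both recursions are nonexpansive in the supremum norm, and backward induction finishes the proof. ∎

## 4. Applications

### 4.1. Example 1

We first give a class of problems in which (H2) follows from conditions on the data.

**Proposition 1.** *Assume (H1), and let $\sigma\sigma^\top$ be uniformly positive definite for $v\in U$. Suppose that*
$$v\mapsto\mathcal G(t,x,v,y,A)=\langle b,y\rangle+\tfrac12\operatorname{tr}[\sigma\sigma^\top A]+l$$
*has a minimizer $\bar v(t,x,y,A)$ on $U$. Suppose also that, on each set where $(y,A)$ is bounded, $\bar v$ is smooth with bounded derivatives and $\mathcal G(v)-\mathcal G(\bar v)\ge\kappa|v-\bar v|^2$ on $U$ for some $\kappa>0$. Then (H2) holds, with no restriction on $T$.*

*Proof.* We use the Evans–Krylov theorem [14, Section 6.4]. It states that a uniformly parabolic Bellman equation with $C_b^\infty$ data has a solution for which $V,V_t,V_x,V_{xx}$ are bounded and uniformly Hölder continuous.

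Here the nonlinearity $\mathcal G(t,x,\bar v(t,x,y,A),y,A)$ is smooth. Difference quotients and repeated Schauder estimates therefore give $V\in C_b^\infty$. Take $\alpha=\bar v(t,x,V_x,V_{xx})$. ∎

For instance, let $U$ be the closed unit ball or the unit sphere. Let $b$, $\sigma\sigma^\top$ and $l-v_1$ be affine in $v$ on $U$ and independent of the first coordinate $v_1$. Then $\mathcal G=\mathcal G_0+\langle\vartheta,v\rangle$ with $\vartheta_1=1$. The conditions on the minimizer hold with $\bar v=-\vartheta/|\vartheta|$ and $\kappa=1/2$. This covers controlled diffusion coefficients and a nonconvex control domain.

### 4.2. Example 2

We next write down a system of order two.

The iterated Stratonovich integrals of weight at most $q$ form a basis of $\mathcal P_q$. They obey the same shuffle product rules as the iterated integrals of a smooth path. So a smooth path, stopped at a time in $[0,1]$, defines a node.

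Take the $2d$ straight paths that reach $\pm\sqrt{d/2}$ times a coordinate vector at time $1/2$, and give them equal weights. Integrals of weight one or three have mean zero under $\mu$ and $\nu$, by symmetry. Under both measures $\tau$ has mean $1/2$, and $\int B^i\circ dB^j$ has mean $1/4$ if $i=j$ and $0$ otherwise. Thus (3) holds with $p=2$.

For $d=1$ we have $r=s=2$ and $e_2=\sqrt2B$. Put
$$f_\pm=f(t+h/2,Y_\pm,u_\pm),\qquad\bar f=\tfrac12(f_++f_-),\qquad\tilde f=\tfrac12(f_+-f_-).$$
Then (4) and (5) read
$$Y_\pm=x+\frac h2\,\bar b\pm\frac h4\,\tilde b\pm\sqrt{\frac h2}\,\bar\sigma,$$
$$\Psi=x+h\bar b+\sqrt2\,h\,\tilde b\int_0^1B\,d\tau+\sqrt h\,\bar\sigma B(1)+\sqrt{\frac h2}\,\tilde\sigma\,\big(B(1)^2-1\big).$$
The running cost is $h(l_++l_-)/2$.

The effect of the second control can be computed by hand for $dx=u\,dt+dB$, $l=u^2$ and $U=\mathbb R$, although these data are unbounded. Let $A>0$ and $a=hA$. One step of dynamic programming sends $Ax^2$ to $Ax^2/(1+a)+c(a)$, where
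$$c_{\rm exact}=\log(1+a),\qquad c_{\rm Euler}=a,\qquad c_{\rm two\ nodes}=a-\frac{3a^2}{6+4a}=\log(1+a)+O(a^4).$$
The term $-a^2/2$ that Euler's method misses is the gain from reacting to the noise within the step.

### 4.3. Example 3

Use finite noise, and let $\mathcal I$ be multilinear interpolation on the grid $\Delta x\,\mathbb Z^n$. Define $V^{h,\Delta x}$ on the grid by the terminal value $g$ and
$$V^{h,\Delta x}(t_k,x)=\min_{u\in U^s}\big\{hL+\mathbb E\,\mathcal IV^{h,\Delta x}(t_{k+1},\Psi)\big\}.$$
This monotone scheme is the Bellman recursion of a controlled Markov chain. The number of transitions from each state and action is bounded independently of $h$ and $\Delta x$.

**Proposition 2.** *Under (H1) and (H2),*
$$|V^{h,\Delta x}-V|\le C\big(h^p+\Delta x^2/h\big)$$
*on the grid. For $h$ of order $\Delta x^{2/(p+1)}$, the error is $O(\Delta x^{2-2/(p+1)})$. The same holds for the upper and lower values of the zero-sum game under (H1) and (H4).*

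*Proof.* We have $|\mathcal IV-V|\le C\Delta x^2$. By (18), or by the proof of Theorem 3.2, $V$ satisfies the grid recursion up to $C(h^{p+1}+\Delta x^2)$. The recursion is nonexpansive, and there are $T/h$ steps. ∎

For general, possibly degenerate, diffusion matrices, the monotone schemes of [7] and [19] have order one in $\Delta x$ on smooth solutions. Under (H1) and (H2), Proposition 2 gives every order below two.

## 5. Comparisons and concluding remarks

The closest earlier results are those of Hager [10] and of Lyons and Victoir [17]. Theorem 2.4, Lemma 2.6 and Theorem 2.7 are stochastic counterparts of the former. Our hypothesis (H2) is global, whereas [10] works near one optimal trajectory.

The rule (3) is inspired by cubature on Wiener space [17], but it is used differently. Cubature replaces the driving path, while our nodes index the controls and the stage values. The following proposition shows that replacing the path and the information is not enough.

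Let $\omega$ be any real measurable process on $[0,T]$, and let $\{\mathcal G_t\}$ be a filtration. Put $Z_t=e^{t/2}(\cos\omega_t,\sin\omega_t)$, and let $U$ be the closed disc of radius $2e^{T/2}$. Taking infima over measurable $\{\mathcal G_t\}$-adapted controls in $U$, define
$$v_1=\inf\mathbb E\int_0^T|u_t-Z_t|^2dt,\qquad v_2=\inf\mathbb E\int_0^T\big\{|u_t|^2-2\langle u_t,Z_T-Z_t\rangle\big\}dt.$$

For Brownian motion with its own filtration, $Z$ is a martingale and $v_1=v_2=0$. Both problems can then be written so that (H1) and (H2) hold. The first has state $B$ and $V=0$. For the second, add the state $y=\int_0^\cdot u\,dt$ and take
$$V=-2\langle\chi(y),Z\rangle,\qquad l=|v|^2-\mathcal L^vV,\qquad g=V(T,\cdot),$$
where $\chi\in C_b^\infty$ is the identity near the bounded set of reachable $y$. In both cases the data can be cut off outside a neighborhood of $U$.

**Proposition 3.** *Suppose that $\{\mathcal G_t\}$ is constant on each of $N$ deterministic intervals partitioning $[0,T)$. Then, for every choice of $\omega$,*
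$$|v_1|+|v_2|\ge\frac{T^3}{48N^2}.$$

*Proof.* The minimizers are $\mathbb E[Z_t|\mathcal G_t]$ and $\mathbb E[Z_T-Z_t|\mathcal G_t]$. By orthogonality,
$$v_1-v_2=\mathbb E\int_0^T\big|Z_t-\mathbb E[Z_T|\mathcal G_t]\big|^2dt.$$
On an interval of the partition, of length $h_k$, the conditional expectation does not depend on $t$. Meanwhile $|Z_t|=e^{t/2}$ has slope at least $1/2$. So the interval contributes at least $h_k^3/48$. Finally, $\sum_kh_k^3\ge T^3/N^2$. ∎

Thus scenario trees of depth $N$ cannot have order above two on this class, even if the controls vary freely between branching times. If one keeps the Brownian path and freezes the information at the times $t_k$, then already
$$v_1=\sum_k\int_{t_k}^{t_{k+1}}(e^t-e^{t_k})\,dt\ge Th/2.$$
System (5) avoids both barriers. Its controls are contingent plans, and the additional components of $W_k$ carry them out. This uses the freedom in the choice of noise that the framework of [22] allows.

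The results have limits. Order $p$ is proved for bounded smooth data, a smooth value function, a smooth feedback and quadratic growth. For bang-bang controls, or feedbacks with kinks caused by constraints, we prove only the convergence in Theorem 2.5. For nonzero-sum games we construct approximate equilibria and make no claim about all exact discrete equilibria. Each step also requires a minimization over $U^s$, where $s$ grows with $p$ and $d$, though not with the state dimension or the number of steps.
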